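# Stochastic Gradient Descent with Simulated Labels as Bayesian Inference in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** For logistic and softmax regression with a Gaussian prior, we give a momentum variant of stochastic gradient descent that samples the posterior to high accuracy. It visits one example at a time and stores one simulated label per example. Let $r$ be the largest prior standard deviation of a log-odds, and let $B$ be the largest log-odds at the posterior mean. (1) Started from the prior, the algorithm reaches Kullback-Leibler divergence $\varepsilon$ from the posterior in $\tilde O(1+r+B)$ passes through the data. The number of examples, the dimension and $1/\varepsilon$ otherwise enter only through logarithms. If the labels come from the model, then $B=\tilde O(r)$ with high probability for every design. The cost then matches the accelerated rate for computing the posterior mode. (2) On every dataset, each further independent sample costs $\tilde O(1+r)$ passes. (3) The exact marginal-likelihood equation for the prior precision can be solved at a comparable cost. No preconditioner, warm start or Gaussian approximation is needed.

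**Keywords:** stochastic gradient MCMC, momentum, softmax regression, optimal transport, empirical Bayes

## 1 Introduction

Stochastic gradient descent (SGD) and its accelerated variants fit a regularized linear classifier in few passes through the data. The number of passes depends on the size of individual feature vectors relative to the regularizer. It does not depend on the dimension or on the correlations between examples. Guarantees for sampling the corresponding posterior have been much weaker.

Mandt, Hoffman and Blei (2017) argued that this gap can be closed. They showed that averaged SGD yields one posterior sample per pass when the loss is quadratic, the gradient noise is Gaussian, and the noise covariance equals the Hessian. Their argument also needs the dataset to be large relative to the condition number. They further proposed using SGD as the E-step of an EM algorithm, and tested this on softmax regression. Their work leaves two questions:

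- Can an algorithm as cheap as SGD sample a non-Gaussian, high-dimensional, ill-conditioned posterior in a few passes?
- Can it learn the prior precision from the true marginal likelihood at a similar cost?

We answer both for log-linear models. Our starting point is the assumption that noise covariance equals curvature, which an algorithm can enforce by construction. The gradient of a log-partition function is an expectation over labels. If we replace that expectation by a label simulated from the model, the resulting noise has the Hessian as its covariance, whatever the observed data are. Moreover, its cumulant generating function is exactly the Bregman divergence of the loss. This stronger identity lets convexity pay for the noise even far from equilibrium.

The algorithm stores one simulated label per example and runs momentum dynamics with the resulting gradient estimate. On visiting an example, it proposes a new label and accepts it with a probability that is linear in the momentum. This rule corrects both the staleness of the stored labels and the noise they inject. A braking step handles unusually large momenta.

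Our contributions are as follows. Here $L$ is a logarithm of the problem parameters and the inverse accuracy.

1. We prove that the algorithm samples the posterior from a cold start in $O(rL^{3/2}+L^2+BL)$ passes (Theorem 4). A pass costs as much as one full gradient, also for sparse data.
2. We prove that each further independent sample costs $O(rL^{3/2}+L^2)$ passes, on every dataset (Theorem 5).
3. We solve the fixed-point equation of exact EM for the prior precision (Corollary 6).

Section 2 discusses earlier work. Section 3 defines the process and computes its entropy balance. Section 4 proves convergence. Section 5 treats repeated sampling and hyperparameters. Two technical lemmas are proved in the appendices.

## 2 Related Work

Below, $N$ is the number of examples, $D$ the number of parameters and $\lambda$ the prior precision. The finite-sum condition number of our problem is $\kappa=O(1+Nr^2)$.

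*Scalable MCMC.* Stochastic gradient Langevin and Hamiltonian methods (Welling and Teh, 2011; Chen et al., 2014) are biased at a fixed step size. Controlling this bias can remove the benefit of subsampling (Nagapetyan et al., 2017). Piecewise deterministic samplers subsample without bias (Bouchard-Côté et al., 2018; Bierkens et al., 2019). Our process belongs to this family, and shares its harmonic flow with the Boomerang sampler (Bierkens et al., 2020). Its routine jumps, however, change a stored label rather than the velocity.

*Complexity of sampling.* For general finite sums, Chen et al. (2026), building on Lee et al. (2021), obtain high accuracy with $\tilde O(N+\kappa\sqrt{ND})$ component gradients. For $r\ge1$ this amounts to $\tilde O(r^2\sqrt{ND})$ passes here. At constant condition number, $D^{o(1)}$ full gradients suffice if computation is unrestricted (OpenAI, 2026). Polylogarithmically many do not suffice for general strongly log-concave targets (Zhou and Suzuki, 2026), so a result like ours must use the structure of the model.

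The closest dimension-free guarantee is the entropy contraction of coordinate Gibbs sampling (Ascolani et al., 2024). For logistic regression with design columns $X_j$, it gives $\tilde O(1+\max_j|X_j|^2/\lambda)$ sweeps. This is of order $N/\lambda$ when there is an intercept. It is at least of order $Nr^2/D$ when the rows have comparable norms. Our bound does not involve column norms and is linear in $r$.

*Stochastic optimization.* Accelerated finite-sum methods find the posterior mode with $\tilde O(N+\sqrt{N\kappa})$ component gradients, that is, in $\tilde O(1+r)$ passes (Shalev-Shwartz and Zhang, 2014; Allen-Zhu, 2017). Storing one gradient per example goes back to Le Roux et al. (2012).

*Simulated data.* Persistent simulated data are used for optimization by Tieleman (2008). The exchange algorithm uses simulated data to cancel partition functions (Murray et al., 2006). Our label update draws on both ideas.

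*Hypocoercivity.* Cao et al. (2023) proved accelerated $L^2$ convergence of kinetic Langevin dynamics. Carrillo et al. (2019) differentiated the Wasserstein distance twice to study damped Euler equations. Lu (2026) used an optimal-transport correction of the entropy to obtain the accelerated entropy rate for Langevin dynamics. Section 4 follows that strategy, with a self-contained proof for our jump process. The new ingredients are the process, the cancellation of its gradient noise, and the control of large momenta at a bounded visiting rate.

## 3 A Continuous-Time Process with Simulated Labels

### 3.1 Problem Setup

**Assumption 1.** *Example $n\le N$ has features $x_{n1},\dots,x_{nK}\in\mathbb R^D$ and a label $y_n\in\{1,\dots,K\}$, where $K\ge2$. The prior is $\mathcal N(0,\lambda^{-1}I)$ and the likelihood is*
$$p_n(k\mid\theta)=\exp\{\langle x_{nk},\theta\rangle-\psi_n(\theta)\},\qquad \psi_n(\theta)=\log\sum_k e^{\langle x_{nk},\theta\rangle}.$$

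The features and labels are arbitrary. Softmax regression is the case $x_{nk}=x_n\otimes e_k$. Logistic regression, conditional logit and Bradley-Terry models are also included. Write $\pi$ for the posterior, and define
$$r=\lambda^{-1/2}\max_{n,k,l}|x_{nk}-x_{nl}|,\qquad B_*=\max_{n,k,l}\langle x_{nk}-x_{nl},\mathbb E_\pi\theta\rangle .$$
We assume $r>0$. Throughout, $B$ is any upper bound on $B_*$.

Both quantities are invariant under rescaling the parameter, so we take $\lambda=1$ until Section 5.2. Then $\pi\propto e^{-U}$, where
$$U(\theta)=\tfrac12|\theta|^2+\ell(\theta),\qquad \ell(\theta)=\sum_n\big(\psi_n(\theta)-\langle x_{ny_n},\theta\rangle\big).$$
We have $\nabla^2U\succeq I$ and $\Delta U\le D+Nr^2$. The first bound implies the Talagrand, concentration and Poincaré inequalities (Bakry et al., 2014):
$$\tfrac12W_2^2(\mu,\pi)\le \mathrm{KL}(\mu\|\pi),\quad \pi\{\langle a,\theta-\mathbb E_\pi\theta\rangle>s\}\le e^{-s^2/(2|a|^2)},\quad \operatorname{Var}_\pi g\le\mathbb E_\pi|\nabla g|^2. \tag{1}$$
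We write $\gamma$ for the standard Gaussian law.

**Proposition 1 (Size of the log-odds).** *If the parameter is drawn from the prior and the labels from the model, then for every design,*
$$B_*\le r\sqrt{2\log(NK^2/\beta)}$$
*with probability at least $1-\beta$. For arbitrary labels,*
$$\mathrm{KL}(\gamma\|\pi)\le N(\log K+r^2/2),\qquad B_*\le r\sqrt{N(2\log K+r^2)}.$$

**Proof.** In the first case, each $\langle x_{nk}-x_{nl},\mathbb E_\pi\theta\rangle$ is a conditional expectation of a centered Gaussian variable with variance at most $r^2$. By Jensen's inequality, its moment generating function is at most $e^{s^2r^2/2}$. A union bound gives the claim.

For arbitrary labels, Jensen's inequality gives $\mathbb E_\gamma\ell\le N(\log K+r^2/2)$. Since $\ell\ge0$,
$$\mathrm{KL}(\gamma\|\pi)+\mathrm{KL}(\pi\|\gamma)=\mathbb E_\gamma\ell-\mathbb E_\pi\ell\le\mathbb E_\gamma\ell .$$
Finally, $|\mathbb E_\pi\theta|^2\le2\,\mathrm{KL}(\pi\|\gamma)$. ∎

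### 3.2 The Algorithm

The state consists of the parameter $\theta$, a momentum $v$, and simulated labels $c=(c_1,\dots,c_N)$. The only tuning parameter is the visiting rate $m$. We always require
$$m\ge\max(4,16r).$$
Let $[z]$ denote $z$ clipped to $[-m/4,m/4]$.

> **Algorithm 1 (Momentum SGD with simulated labels).**
>
> Draw $\theta,v\sim\gamma$ independently, and draw each $c_n\sim p_n(\cdot\mid\theta)$.
>
> *Flow.* Between events, follow
> $$\dot\theta=v,\qquad \dot v=-\theta-b,\qquad b=\sum_n(x_{nc_n}-x_{ny_n}).$$
>
> *Visit.* At Poisson rate $Nm$, choose $n$ uniformly. Draw $k\sim p_n(\cdot\mid\theta)$, and set $\delta=x_{nk}-x_{nc_n}$ and $z=\langle\delta,v\rangle$. With probability $\frac12+[z]/m$, set $c_n=k$.
>
> *Brake.* If that proposal is rejected and $z>m/4$, replace the component of $v$ along $\delta/|\delta|$ by a fresh standard Gaussian variable.
>
> *Refresh.* At Poisson rate $1$, redraw $v\sim\gamma$.

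*Cost.* No discretization is needed, because the complex vector $\zeta=e^{it}(\theta+b+iv)$ is constant between events. We store $\zeta$ and $b$. A visit or brake reads and changes only the coordinates in which example $n$ has nonzero features. Thus $N$ visits, which we call a pass, have the expected cost of one gradient of $\ell$, up to a constant.

Running until time $T$ takes $1+mT$ passes and $O(D(1+T))$ further operations in expectation. We count real arithmetic, elementary functions and scalar random draws at unit cost.

### 3.3 Entropy Balance

We compare the law $\rho_t$ of the state with
$$\nu(\theta,v,c)=\pi(\theta)\,\gamma(v)\prod_np_n(c_n\mid\theta).$$
Put $\omega=(\theta,v)$. Call a density *regular* if it lies between $C^{-1}e^{-C|\omega|^2}$ and $Ce^{-|\omega|^2/C}$ for some finite $C$. The initial law of Algorithm 1 is regular. Propositions 2 and 3 hold for every regular initial law.

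For a given state, write
$$p_{nk}=p_n(k\mid\theta),\quad \delta_{nk}=x_{nk}-x_{nc_n},\quad z_{nk}=\langle\delta_{nk},v\rangle,\quad u_{nk}=\frac{z_{nk}}{|\delta_{nk}|},\quad I_{nk}=\mathbf 1\{z_{nk}>m/4\},$$
with $u_{nk}=0$ if $\delta_{nk}=0$. Unmarked sums run over $(n,k)$, and we drop these subscripts inside them. Define
$$H=\mathrm{KL}(\rho_t\|\nu),\qquad J=H-\mathrm{KL}(\operatorname{law}\theta_t\|\pi),\qquad Q=\frac m{32}\,\mathbb E\sum pIu^2 .$$
Thus $J$ is the conditional divergence of $(v,c)$ given $\theta$, and $Q$ measures braking. All error terms will be bounded by
$$\eta(t)=2NKm\Big(1+\sqrt{\mathbb E|v_t|^4}\Big)\max\big(e^{-m^2/(64r^2)},e^{-m/2}\big).$$

**Proposition 2 (Entropy balance).** *The function $H$ is locally absolutely continuous, and almost everywhere*
$$H'\le-J-Q+\eta. \tag{2}$$

**Proof.** Let $f=\rho_t/\nu$. By Lemma A, $H'$ is the sum of a flow term and one term for each kind of jump. A jump contributes the expectation of its rate times $\log(f_{\rm after}/f_{\rm before})$.

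*Flow.* Along the flow,
$$\frac d{dt}\log\nu=2\sum_n\langle v,x_{nc_n}-\nabla\psi_n(\theta)\rangle=-2\sum pz .$$
The flow therefore contributes $2\,\mathbb E\sum pz$.

*Label updates.* Split the rate of setting $c_n=k$ into two nonnegative parts:
$$p\,(m/2+[z])=p\,m/4+p\,(m/4+[z]).$$
Exchanging the current and proposed labels preserves $\nu p$ and reverses the sign of $z$. Using $\log s\le s-1$, the second part therefore contributes at most
$$\mathbb E\sum p\,(m/4-[z])-\mathbb E\sum p\,(m/4+[z])=-2\,\mathbb E\sum p\,[z].$$
This cancels the flow term except where clipping occurs. On $\{z>m/4\}$ we have
$$2z=\frac{2u^2|\delta|^2}{z}\le\frac{8r^2u^2}{m}\le\frac{mu^2}{32}.$$
Hence the flow and the second part together contribute at most $2\,\mathbb E\sum pIz\le Q$.

*Resampling.* The first part of the rate redraws each $c_n$ from its conditional law under $\nu$, at rate $m/4\ge1$. Refreshment does the same for $v$ at rate $1$. Let $\mathbb E_j$ denote averaging over one of these $N+1$ coordinates under $\nu$, and put $\operatorname{Ent}_jf=\mathbb E_j[f\log(f/\mathbb E_jf)]$. Jensen's inequality gives
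$$\int f\,(\mathbb E_j\log f-\log f)\,d\nu\le-\int\operatorname{Ent}_jf\,d\nu .$$
Given $\theta$, the measure $\nu$ is a product. Under a product measure, the entropy of a function is at most the sum of its expected coordinate entropies (Boucheron et al., 2013). These terms therefore total at most $-J$.

*Braking.* The rate is $mpI/4$. We use $\log s\le-u^2/4+e^{u^2/4}s$. The first term contributes $-2Q$.

In the second term, the factor $f_{\rm before}$ cancels, which leaves an integral under $\nu$. Under $\nu$, the old component $u$ is standard Gaussian and independent of the state after the jump. With $\xi\sim\mathcal N(0,1)$, this term is at most
$$\frac{mN}4\,\mathbb E\big[e^{\xi^2/4};\ \xi>m/(4r)\big]\le\frac{mN}4e^{-m^2/(64r^2)}\le\eta .$$
Adding the contributions proves (2). ∎

## 4 SGD with Simulated Labels as Posterior Inference

Proposition 2 dissipates entropy only in the momentum and the labels. We transfer this dissipation to the parameter through
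$$w(t)=\tfrac12W_2^2(\operatorname{law}\theta_t,\pi).$$
The mean acceleration of the process, meaning its generator applied to $v$, is
$$a=-(\theta+b)-v+a_{\rm br},\qquad a_{\rm br}=-\frac m4\sum pI\,\frac{u^2}{z}\,\delta. \tag{3}$$

### 4.1 Distance to the Posterior

**Proposition 3 (Transport inequality).** *Let $A=32(1+B/m)$. In the sense of distributions on $(0,\infty)$,*
$$|w'|\le w+J,\qquad w''+w'+w\le3J-H+AQ+\eta. \tag{4}$$

**Proof.** Fix $\sigma>0$, and let $Z\sim\gamma$ be independent of the process. Put $X=\theta_t+\sigma Z$. Let $Y\sim\pi$ be the image of $X$ under the optimal transport map, and set
$$w_\sigma(t)=\tfrac12\mathbb E|X-Y|^2,\qquad P(t)=\mathbb E\langle X-Y,v_t\rangle .$$
Let $J_v$ and $J_c$ be the conditional divergences of $v$ and of $c$ given $\theta$, relative to $\nu$. The reference law is a product, so $J_v+J_c\le J$.

Given $\theta$, the pair $(X,Y)$ is independent of $(v,c)$. Also $\mathbb E|\mathbb E[v\mid\theta]|^2\le2J_v$. Hence
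$$|P|\le w_\sigma+J. \tag{5}$$

Write $\mathsf h$ for differential entropy. Lemma B shows that
$$w_\sigma(t+h)\le w_\sigma(t)+hP+o(h)\qquad(h\to0), \tag{6}$$
$$w_\sigma(t+h)\le w_\sigma(t)+hP+\tfrac12h^2R+o(h^2)\qquad(h\downarrow0), \tag{7}$$
where
$$R=2J_v+\mathsf h(X)-\mathsf h(Y)+\mathbb E\langle X-Y,a\rangle .$$
We bound the contributions of the three terms in (3). The term $-v$ contributes $-P$. In the other two we may replace $X$ by $\theta$, because $Z$ is centered and independent of the state.

*The stochastic gradient.* If the labels are drawn independently from $p_n(\cdot\mid\theta)$, then
$$\log\mathbb E_c\exp\Big\langle Y-\theta,\sum_nx_{nc_n}\Big\rangle=\sum_n\big(\psi_n(Y)-\psi_n(\theta)\big).$$
Apply the entropy inequality $\mathbb E_\mu g\le\mathrm{KL}(\mu\|\mu')+\log\mathbb E_{\mu'}e^g$ conditionally on $(\theta,Z)$. Together with
$$\langle Y-\theta,\theta\rangle=\tfrac12|Y|^2-\tfrac12|\theta|^2-\tfrac12|Y-\theta|^2,$$
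it gives
$$\mathbb E\langle Y-\theta,\theta+b\rangle\le J_c+\mathbb EU(Y)-\mathbb EU(\theta)-w. \tag{8}$$
This is the central cancellation. The whole effect of noise and staleness is the term $J_c$, and no norm of the design matrix appears.

Since $\Delta U\le D+Nr^2$, we also have
$$\mathsf h(X)-\mathsf h(Y)+\mathbb EU(Y)-\mathbb EU(\theta)\le-\mathrm{KL}(\operatorname{law}X\|\pi)+\tfrac12\sigma^2(D+Nr^2). \tag{9}$$

*Braking.* Since $z>m/4$ whenever $I=1$,
$$\mathbb E\langle\theta-Y,a_{\rm br}\rangle\le\mathbb E\sum pIu^2\,\langle\delta,Y-\theta\rangle_+ .$$
Split the last factor as
$$\langle\delta,Y-\theta\rangle_+\le(B+m)+\big(\langle\delta,Y-\mathbb EY\rangle-m/2\big)_++\big(-\langle\delta,\theta\rangle-m/2\big)_+ .$$
The first piece contributes $AQ$.

For the second piece, the concentration bound in (1) gives, for each fixed $(n,k,l)$,
$$\mathbb E\big(\langle x_{nk}-x_{nl},Y-\mathbb EY\rangle-m/2\big)_+^2\le2r^2e^{-m^2/(8r^2)}.$$
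Use $u^2\le|v|^2$, take the maximum over $(k,l)$, and apply Cauchy-Schwarz. This piece contributes at most $\sqrt2\,NKr\,e^{-m^2/(16r^2)}\sqrt{\mathbb E|v|^4}$.

For the third piece, note that $p_{nk}\le p_{nk}/p_{nc_n}=e^{\langle\delta_{nk},\theta\rangle}$. Since $se^{-s}\le1$, it contributes at most $NKe^{-m/2}\,\mathbb E|v|^2$. Therefore
$$\mathbb E\langle\theta-Y,a_{\rm br}\rangle\le AQ+\eta. \tag{10}$$

*Conclusion.* Combining (8), (9) and (10) gives
$$R\le-P-w+2J-\mathrm{KL}(\operatorname{law}X\|\pi)+AQ+\eta+\tfrac12\sigma^2(D+Nr^2). \tag{11}$$
In particular, on any compact time interval, $R<C_1$ for some finite $C_1$.

The continuous function $w_\sigma(t)-C_1t^2/2$ is concave on that interval. Otherwise, after subtracting an affine function, it would have an interior local minimum. At that point (6) forces the linear term of the expansion to vanish, and then (7) contradicts minimality.

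Consequently $w_\sigma$ is twice differentiable almost everywhere, with $w_\sigma'=P$ and $w_\sigma''\le R$. The singular part of its second derivative is nonpositive. Thus (5) and (11) hold as distributional inequalities, with $w_\sigma'$ and $w_\sigma''$ in place of $P$ and $R$.

Now let $\sigma\to0$. Then $w_\sigma\to w$ locally uniformly. Lower semicontinuity of relative entropy gives
$$\liminf_{\sigma\to0}\mathrm{KL}(\operatorname{law}X\|\pi)\ge H-J.$$
Integrating against nonnegative test functions and applying Fatou's lemma yields (4). ∎

### 4.2 Convergence from a Cold Start

**Theorem 4 (Sampling in nearly linear time).** *There is an absolute constant $C$ with the following property. Under Assumption 1, let $0<\varepsilon\le1/2$ and set*
$$L=\log\frac{NKD(2+r+B)}\varepsilon,\qquad m=C(r\sqrt L+L),\qquad T=C(1+B/m)L .$$
*Then Algorithm 1 satisfies $\mathrm{KL}(\operatorname{law}\theta_T\|\pi)\le\varepsilon$. Its expected number of passes is*
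$$O\big(rL^{3/2}+L^2+BL\big).$$

**Proof.** Define $\mathcal E=w'+w+AH$. The first inequality in (4) and $J\le H$ give
$$(A-1)H\le\mathcal E\le2w+(A+1)H$$
almost everywhere. Add $A$ times (2) to the second inequality in (4). The terms in $Q$ cancel and $A\ge3$, so
$$\mathcal E'\le-(w+H)+(A+1)\eta\le-\frac{\mathcal E}{A+1}+(A+1)\eta .$$
By (1), $w\le H$, and hence $\mathcal E\le(A+3)H$. Apply Grönwall's inequality between almost every pair of times, and then use continuity of $H$. Since $A\ge32$,
$$H(T)\le2H(0)\,e^{-T/(A+1)}+2A\sup_{t\le T}\eta(t). \tag{12}$$

Proposition 1 gives $H(0)=\mathrm{KL}(\gamma\|\pi)\le N(\log K+r^2/2)$. Also $T/(A+1)\ge CL/33$. For $C\ge32$, the moment bound in Lemma A gives
$$\eta(t)=O\big(N^3KDm^3(1+t)^2e^{-CL/2}\big). \tag{13}$$
The right side of (12) is therefore at most $C^{c_0}e^{(c_0-C/c_0)L}$ for an absolute constant $c_0$. For large enough $C$, this is at most $e^{-L}\le\varepsilon$.

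The divergence of the $\theta$-marginal is at most $H(T)$, and the expected number of passes is $1+mT$. ∎

If the labels come from the model, Proposition 1 allows $B=O(r\sqrt L)$ except with probability $\varepsilon$. The cost is then $O(rL^{3/2}+L^2)$ passes for every design. For bounded $r$, this is linear in the size of the input up to logarithms, even though the condition number can be of order $N$.

## 5 Repeated Sampling and Hyperparameters

### 5.1 Independent Samples

The quantity $B$ entered only through braking, which is rare after burn-in. It therefore drops out of the cost of later samples.

**Theorem 5 (Cost per independent sample).** *There is an absolute constant $C$ with the following property. Under Assumption 1, let $M\ge1$, $0<\varepsilon\le1/2$ and*
$$L=\log\frac{MNKD(2+r+B)}{\varepsilon}.$$
*Define $m$ and $T$ as in Theorem 4, and put $\tau=CL$. At the times $T_j=T+(j-1)\tau$, output*
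$$\vartheta_j=\theta_{T_j}+e^{-L}Z_j,$$
*where the $Z_j\sim\gamma$ are independent. Then the law of $(\vartheta_1,\dots,\vartheta_M)$ is within total variation $\varepsilon$ of $\pi^{\otimes M}$. The expected number of passes is*
$$O\big(BL+M(rL^{3/2}+L^2)\big).$$

**Proof.** Call a quantity negligible if it is at most $C^{c_0}e^{(c_0-C/c_0)L}$ for an absolute constant $c_0$. By (12) and (13), both $H(T)$ and $\bar\eta=\sup_{t\le T_M}\eta(t)$ are negligible. By (2), so is
$$\int_T^{T_M}Q\,dt\le H(T)+M\tau\bar\eta .$$

Let $\bar H_j$ be the expected divergence from $\nu$ of the law of the state at time $T_j$, given $\vartheta_1,\dots,\vartheta_{j-1}$. Conditioning also on $\vartheta_j$ increases this quantity by a conditional mutual information. That information is at most $\frac12e^{2L}\mathbb E|\theta_{T_j}|^2$.

All these conditional laws are regular. Indeed, regularity is preserved by the dynamics and by multiplication with a Gaussian likelihood. Apply Propositions 2 and 3 to each conditional law on $[T_j,T_{j+1}]$, now with $\mathcal E=w'+w+3H$. They give
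$$2H\le\mathcal E\le6H,\qquad \mathcal E'\le-\mathcal E/4+AQ+4\eta .$$
Integrate in time and average over the earlier outputs. The functional $Q$ is linear in the law, and $\eta$ is concave. Their averages are thus at most their unconditional values, so
$$\bar H_{j+1}\le3e^{-\tau/4}\Big(\bar H_j+\tfrac12e^{2L}\mathbb E|\theta_{T_j}|^2\Big)+\frac A2\int_T^{T_M}Q\,dt+8\bar\eta .$$
By Lemma A, the right side is negligible whenever $\bar H_j\le1$. For large $C$, induction from $\bar H_1=H(T)$ gives $\bar H_j\le\varepsilon^2/(2M)$ for all $j$.

Let $\tilde\pi=\pi*\mathcal N(0,e^{-2L}I)$. By data processing and the chain rule, the outputs have divergence at most $\varepsilon^2/2$ from $\tilde\pi^{\otimes M}$. Convolution increases differential entropy, so also
$$M\,\mathrm{KL}(\tilde\pi\|\pi)\le\tfrac12Me^{-2L}(D+Nr^2)\le\varepsilon^2/2 .$$
Two applications of Pinsker's inequality finish the proof. ∎

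### 5.2 Type-II Maximum Likelihood

We now restore the prior precision $\lambda=e^\alpha$ and consider the log marginal likelihood
$$G(\alpha)=\log\int e^{-\ell(\theta)}\,\mathcal N(\theta;0,e^{-\alpha}I)\,d\theta .$$
The fixed points of exact EM are the zeros of $G'$. Mandt et al. approximate the E-step by the stationary law of constant SGD. Theorem 5 makes the true E-step affordable.

**Corollary 6 (Learning the prior precision).** *Suppose that $\alpha_-<\alpha_+$ and $G'(\alpha_-)\ge0\ge G'(\alpha_+)$. Let $r$ and $B$ bound the quantities of Section 3.1 throughout this interval. Put $d=\min(D,NK)$, and let $0<\varepsilon,\beta\le1/2$. With probability at least $1-\beta$, one can find $\hat\alpha$ in the interval such that*
$$|G'(\hat\alpha)|\le\varepsilon\sqrt d,$$
*using $\tilde O(B+(1+r)\varepsilon^{-2})$ expected passes. The hidden logarithms also involve $1/\beta$ and the length of the interval.*

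For scale, the score for $\alpha$ would have standard deviation $\sqrt{D/2}$ if $\theta$ were observed directly.

**Proof.** Let $g=\langle\theta,\nabla\ell(\theta)\rangle$. Differentiate $G$ first through the prior, and then after substituting $\theta=e^{-\alpha/2}\xi$. With expectations taken under the posterior,
$$2G'=D-\lambda\mathbb E|\theta|^2=\mathbb Eg,$$
$$4G''=\operatorname{Var}(\lambda|\theta|^2)-2\lambda\mathbb E|\theta|^2=\operatorname{Var}g-\mathbb E\big[g+\theta^\top\nabla^2\ell\,\theta\big].$$
The Poincaré inequality gives $\operatorname{Var}(\lambda|\theta|^2)\le4(D-2G')$. Hence $|G''|\le(D-2G')/2$.

The likelihood depends only on a subspace of dimension at most $d$. Applying the last bound on that subspace gives $|G''|\le(d-2G')/2$. We also have
$$g=\ell+\sum p\log p\ge-N\log K,\qquad \theta^\top\nabla^2\ell\,\theta\le\sum p\log^2p\le NK .$$
It follows that $|G''|\le NK$ and $\operatorname{Var}g\le2d-2G'+NK$.

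Use the estimator $(D-\lambda|\theta|^2)/2$ if $D\le NK$, and $g/2$ otherwise. In both cases it is unbiased for $G'$, with variance at most $d+2|G'|$. The median of means of $\tilde O(\varepsilon^{-2})$ independent posterior samples gives an estimate $\hat s$ with
$$|\hat s-G'|\le\frac\varepsilon8\sqrt{d+2|G'|}\le\frac{\varepsilon\sqrt d+|G'|}8 .$$

Run bisection, and stop when $|\hat s|\le\varepsilon\sqrt d/2$. On stopping, $|G'|\le\varepsilon\sqrt d$. Before stopping, $\hat s$ has the correct sign, so the interval always contains a zero of $G'$. The procedure must stop once the interval has length at most $\varepsilon/(4NK)$, and we cap the number of rounds accordingly.

There are logarithmically many rounds. In each, we generate the samples by Theorem 5. A union bound over the estimation and sampling errors completes the proof. ∎

## 6 Conclusions

Simulated labels turn the relation between gradient noise and curvature into an identity that holds at every parameter value. Combined with momentum, this identity gives a sampler for log-linear models whose cost per independent sample matches accelerated optimization up to logarithms. The same bound covers the first sample when the posterior mean has moderate log-odds, which holds with high probability for data drawn from the model.

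For adversarial labels, our bound on the first sample retains the term $B$, which Proposition 1 bounds only by a multiple of $\sqrt N$. We do not know whether this term is necessary. The cancellation in (8) uses the exponential-family likelihood, and does not extend as stated to general convex losses. We have not optimized the constants or evaluated the algorithm experimentally.

## Appendix A. Regularity of the Process

**Lemma A.** *If $\rho_0$ is regular, then $\rho_t$ is regular, uniformly on bounded time intervals. The function $H$ is locally absolutely continuous, and*
$$H'=-\mathbb E\Big[\frac d{dt}\Big|_{\rm flow}\log\nu\Big]+\mathbb E\sum_{\rm jumps}\mathrm{rate}\cdot\log\frac{f_{\rm after}}{f_{\rm before}} .$$
*All moments of $\sup_{s\le t}|\omega_s|$ are finite. For the initial law of Algorithm 1, its $L^4$ norm is $O(\sqrt D\,Nm(1+t))$.*

**Proof.** We have $|b|\le Nr$, and $\frac d{dt}|\omega|^2=-2\langle v,b\rangle$ along the flow. A brake or refreshment increases $|\omega|$ by at most the norm of a fresh Gaussian vector. Events occur at the constant rate $\Lambda=Nm+1$. These facts give the moment bounds.

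Let $\Phi_t$ be the flow, which preserves volume. Let $\mathcal P$ be the action of one event on densities, including events that change nothing. Then
$$\rho_t\circ\Phi_t=e^{-\Lambda t}\rho_0+\Lambda\int_0^te^{-\Lambda(t-s)}(\mathcal P\rho_s)\circ\Phi_s\,ds. \tag{14}$$
The first term gives the Gaussian lower bound.

For the upper bound, put $F_t=\exp(-q_t|\omega|^2/2)$ with $q_t=q_0e^{-t}$. Choose $q_0\le1$ so that $\rho_0/F_0$ is bounded. Resampling any subspace of momentum components multiplies the bound $F_t$ by at most $q_t^{-D/2}$. A label update multiplies it by at most $K$. Thus $\mathcal PF_t\le C_2F_t$ on bounded time intervals. Along the flow,
$$\frac d{dt}\log F_t=q_t\big(|\omega|^2/2+\langle v,b\rangle\big)\ge-(Nr)^2/2 .$$
Iterating (14) now bounds $\rho_t/F_t$ by a convergent exponential series.

By (14), $t\mapsto\rho_t\circ\Phi_t$ is absolutely continuous at almost every state. Its derivative is $\Lambda(\mathcal P\rho_t-\rho_t)\circ\Phi_t$. Apply the chain rule to the integrand of
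$$H=\int(\rho_t\circ\Phi_t)\log\frac{\rho_t\circ\Phi_t}{\nu\circ\Phi_t}.$$
The Gaussian bounds give $|\log f|\le C_3(1+|\omega|^2)$ and justify integration over states. Since $\int(\mathcal P\rho_t-\rho_t)=0$, the stated formula follows. ∎

## Appendix B. Second Variation of the Wasserstein Distance

We use the following results of Brenier (1991) and McCann (1995, 1997). Let $\mu$ and $\pi$ be probability densities with finite second moments. There is a $\mu$-almost everywhere unique gradient of a convex function $\varphi$ that maps $\mu$ to $\pi$, and it gives the optimal coupling. Its Alexandrov Hessian, which is the absolutely continuous part of the positive semidefinite measure $D^2\varphi$, satisfies
$$\pi(\nabla\varphi(x))\det\nabla_A^2\varphi(x)=\mu(x)\qquad\mu\text{-almost everywhere}. \tag{15}$$

**Lemma B.** *For every $t>0$ and $\sigma>0$, the expansions (6) and (7) hold.*

**Proof.** Let $X_h=\theta_{t+h}+\sigma Z$, and let $\mu_h$ be its density. Let $\varphi_h$ be the convex potential that transports $\mu_h$ to $\pi$, normalized by $\varphi_h(0)=0$. Thus $X=X_0$ and $Y=\nabla\varphi_0(X)$.

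*Keeping the target point fixed.* We have $(\theta_{t+h}-\theta_t)/h\to v_t$ in $L^2$ as $h\to0$. The coupling $(X_h,Y)$ therefore proves (6).

The function $a$ in (3) has linear growth and is continuous outside a null set. Since the state has a density, $a_{t+h}\to a_t$ in $L^2$. Dynkin's formula gives, as $h\downarrow0$,
$$\tfrac12\mathbb E|X_h-Y|^2=w_\sigma(t)+hP+\frac{h^2}2\big(\mathbb E|v_t|^2+\mathbb E\langle X-Y,a_t\rangle\big)+o(h^2). \tag{16}$$

*The gain from recoupling.* Put
$$\bar\theta_h=\mathbb E[\theta_{t+h}\mid\theta_t],\qquad \tilde\varphi_h(x)=\mathbb E\,\varphi_h(x+\sigma Z).$$
The potential $\varphi_h$ and its conjugate $\varphi_h^*$ are integrable under $\mu_h$ and $\pi$, respectively. Indeed, both have affine lower bounds, and their sum is integrable under the optimal coupling. Hence the convex function $\tilde\varphi_h$ is finite almost everywhere, and so everywhere. As a Gaussian convolution, it is smooth.

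Duality gives
$$w_\sigma(t+h)=\tfrac12\mathbb E|X_h|^2+\tfrac12\mathbb E|Y|^2-\mathbb E\tilde\varphi_h(\theta_{t+h})-\mathbb E\varphi_h^*(Y).$$
The variable $Y$ is a function of $(\theta_t,Z)$. Fenchel's inequality therefore gives
$$\mathbb E\tilde\varphi_h(\bar\theta_h)+\mathbb E\varphi_h^*(Y)\ge\mathbb E\langle\bar\theta_h+\sigma Z,Y\rangle=\mathbb E\langle X_h,Y\rangle .$$
Combining the last two displays,
$$w_\sigma(t+h)\le\tfrac12\mathbb E|X_h-Y|^2-\Gamma_h,\qquad \Gamma_h=\mathbb E\big[\tilde\varphi_h(\theta_{t+h})-\tilde\varphi_h(\bar\theta_h)\big]. \tag{17}$$
Put $\xi_h=\theta_{t+h}-\bar\theta_h$. It has conditional mean zero given $\theta_t$, so
$$\Gamma_h=\mathbb E\int_0^1(1-s)\,\big\langle\xi_h,\nabla^2\tilde\varphi_h(\bar\theta_h+s\xi_h)\,\xi_h\big\rangle\,ds. \tag{18}$$

*Passing to the limit.* As $h\to0$, the densities $\mu_h$ converge to $\mu_0$ in $L^1$. They are also uniformly bounded below on compact sets. Since $\int|\nabla\varphi_h|^2\mu_h=\mathbb E|Y|^2$, the convex functions $\varphi_h$ are locally equi-Lipschitz.

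Along any locally uniformly convergent subsequence, their gradients converge almost everywhere. The limiting gradient then transports $\mu_0$ to $\pi$. By uniqueness, $\varphi_h\to\varphi_0$ locally uniformly. Consequently $D^2\varphi_h\to D^2\varphi_0$ against continuous compactly supported functions.

Now $\nabla^2\tilde\varphi_h$ is the Gaussian convolution of the positive semidefinite measure $D^2\varphi_h$. Restrict this convolution by a compactly supported cutoff, pass to the limit, and then enlarge the cutoff. This shows that, whenever $x_h\to x$ and $q_h\to q$,
$$\liminf_{h\to0}\langle q_h,\nabla^2\tilde\varphi_h(x_h)q_h\rangle\ge\langle q,\nabla^2\tilde\varphi_0(x)q\rangle .$$
In $L^2$ we have $\bar\theta_h\to\theta_t$ and $\xi_h/h\to v_t-\mathbb E[v_t\mid\theta_t]$. Apply Fatou's lemma to (18) along almost surely convergent subsequences. We obtain
$$\liminf_{h\downarrow0}\frac{\Gamma_h}{h^2}\ge\tfrac12\mathbb E\operatorname{tr}(VS),\qquad V=\operatorname{Cov}(v_t\mid\theta_t),\quad S=\nabla^2\tilde\varphi_0(\theta_t). \tag{19}$$

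*From the trace to entropy.* We have $S\succeq\mathbb E[\nabla_A^2\varphi_0(X)\mid\theta_t]$. Concavity of $\log\det$ and (15) give
$$\mathbb E\log\det S\ge\mathsf h(Y)-\mathsf h(X).$$
A Gaussian maximizes entropy at fixed covariance, so
$$2J_v\ge\mathbb E|v_t|^2-D-\mathbb E\log\det V.$$
Finally, positive definite matrices satisfy $\operatorname{tr}(VS)\ge D+\log\det V+\log\det S$. These three inequalities imply
$$\mathbb E|v_t|^2-\mathbb E\operatorname{tr}(VS)\le2J_v+\mathsf h(X)-\mathsf h(Y).$$
Together with (16), (17) and (19), this proves (7). ∎
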